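# A One-Quarter Law for Quality-Blind Certification of Agentic AI Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

An agentic loop is often gated by a suite of tests that it reuses in every round, while its true quality is the pass rate on the population from which the suite was drawn. We determine exactly how much true improvement the gate's decisions guarantee. The gate keeps an edit that fixes some test of the suite and breaks none. The generator sees the decisions but not the suite, and may otherwise be adversarial. We first show that reuse costs nothing in this setting: additive and exponential bounds that hold with a fresh suite in every round remain valid, with the same constants, for a single reused suite. It follows that $k$ accepted edits in $t$ rounds, on a suite of about $N$ tests, raise the true quality by at least $(k/N)\log(4k/t)$, up to a fluctuation of order $\sqrt{k}/N$ times a logarithm. An acceptance rate above one quarter therefore certifies improvement. The constant is exact, since any lower rate is also produced by a loop in which every accepted edit lowers the quality. We derive a stopping rule that nearly attains the best quality-blind guarantee when acceptance probabilities decline. We also bound the overfitting of the suite by $(k/N)\log(1.2\,t/k)$ plus a sampling error with no factor of $k$, where description-length arguments give order $\sqrt{k\log(et/k)/N}$.

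## 1 Introduction

A self-improving agent repeatedly proposes an edit to an *artifact*, such as a program or a prompt, and a gate decides whether to keep it. A natural gate runs a suite of tests and keeps the edit if a failing test now passes and no passing test now fails. We call it the *regression gate*. Checks for regressions are used to screen an agent's revisions of its own code (Cheng et al., 2026) and to grade patches (Jimenez et al., 2024). The suite is only a sample, however. An edit can pass it while breaking cases outside it, and a generator that sees many decisions can learn which cases those are.

Anonymous (2026) studied *quality-blind* detectors, which observe only the artifacts and the decisions. That work shows that they cannot tell rising quality from falling quality, because replacing the quality $q$ by $1-q$ changes no observation. It therefore stops a loop when the edits lose a common direction. The symmetry behind this impossibility requires that nothing tie the quality to the evaluator, and it fails when the suite is a sample of the tests that define the quality. This leads to the question of this paper:

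> *When a loop reuses one sample of tests in every round, how much true improvement do its accept or reject decisions prove?*

There are two obstacles. First, an accepted edit need not be an improvement. Suppose that each test is in the suite with probability $1/2$, and that each edit fixes one new test and breaks another. Then a quarter of the edits are accepted and the quality never moves. Second, the decisions leak information about the suite, so later rounds are not independent trials. We show that the first obstacle is the only one. Our contributions are as follows.

**Reuse of the suite costs nothing (Theorem 1).** To prove a bound on the true gain of an arbitrary adaptive generator, it suffices to check one inequality for a single round on fresh tests.

**The exact blind guarantee (Theorems 2 and 3).** An edit accepted with probability $p\le 1/2$ is worth at least $\log(4p)/N$ in true quality, on average over the run. Some loop with the same observations attains this value at every accepted edit.

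**A stopping rule (Algorithm 1, Theorem 4).** A cumulative sum with reference value $1/4$ nearly attains the best guarantee on true quality when acceptance probabilities decline. No independence between rounds is assumed.

**Overfitting and other gates (Theorems 5 and 6).** The suite overstates progress by at most $\log(1/p)+0.18$ tests per accepted edit. No more permissive gate has a threshold below $1/4$, the common greedy gate has no threshold below $1$, and one additional bit of feedback breaks the law.

**Related work.** The closest results control holdout reuse by counting the possible decision sequences (Blum & Hardt, 2015; Dwork et al., 2015; Nakkiran & Błasiok, 2018). This approach has recently been applied to agents (Bertran et al., 2026; Sun et al., 2026). It covers every gate, but for the regression gate it misses the sign of the gain at all acceptance rates between $1/4$ and $1/2$, and it multiplies the sampling error by $\sqrt{k}$. Feng et al. (2022) reduce the correction by recycling significance levels, and test each edit individually. Hu & Tang (2026) study the winner's curse in keep-if-better loops.

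Stopping rules with guarantees use observed scores (Hammar et al., 2026), labeled earlier runs (Hegazy et al., 2026), or conditionally independent validation outcomes (Yin et al., 2026). The one-fifth rule of Rechenberg (1973) also thresholds an acceptance rate, but its purpose is to tune a step size. Our tools are the correlation inequality of Harris (1960), testing by betting (Ville, 1939; Ramdas et al., 2023), and the cumulative sum of Page (1954).

## 2 What Reuse of the Suite Can Cost

Let $D$ be a probability distribution on a space of tests, and let $P(\xi)$ be the set of tests that an artifact $\xi$ passes. The true quality is $q(\xi)=D(P(\xi))$. The loop starts from $\xi_0$. Round $t\ge1$ makes a proposal $\xi'_t$, which *fixes* and *breaks* the sets

$$F_t=P(\xi'_t)\setminus P(\xi_{t-1}),\qquad B_t=P(\xi_{t-1})\setminus P(\xi'_t).$$

If the decision is $A_t=1$, then $\xi_t=\xi'_t$. If $A_t=0$, then $\xi_t=\xi_{t-1}$.

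**Assumption 1** (the suite and the gate)**.** *The suite $\omega$ is drawn once. It consists of a Poisson number, with mean $N$, of independent tests from $D$. Round $t$ is accepted exactly when $\omega\cap F_t\neq\emptyset$ and $\omega\cap B_t=\emptyset$.*

**Assumption 2** (what the generator sees)**.** *There is a random seed, independent of $\omega$, such that $\xi_0$ is a function of the seed and $\xi'_t$ is a function of the seed and $A_1,\dots,A_{t-1}$.*

The generator may know $D$ and the pass set of every artifact, and may have unlimited memory and computation. Development tests and model judges that do not depend on $\omega$ are part of the seed.

The Poisson size is a convenience. A suite of exactly $N$ tests is a Poisson suite conditioned on an event of probability at least $1/(e\sqrt N)$, so each failure probability below grows by at most the factor $e\sqrt N$. If instead each of $m$ equally weighted tests enters the suite independently with probability $s$, the decisions have exactly the law of Assumption 1 with $N=m\log(1/(1-s))$.

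Let $\mu=ND$, so that the *mass* $\mu(S)$ is the expected number of suite tests in $S$. The *gain* is

$$G_t=N\big(q(\xi_t)-q(\xi_0)\big).$$

Let $v_t=A_t\,|\omega\cap F_t|$ count the suite tests newly passed in round $t$, with multiplicity. Put $k_t=\sum_{s\le t}A_s$ and $V_t=\sum_{s\le t}v_s$. Let $\mathcal F_t$ be generated by the seed and $A_1,\dots,A_t$. Logarithms are natural, and all proofs are in Appendix A.

**A round on fresh tests.** Suppose that an edit fixes mass $f$, breaks mass $b$, and is judged on a new suite. Its count $v$ is Poisson with mean $f$ with probability $e^{-b}$, and is zero otherwise. Write $\mathbb E_{f,b}$ for this law and put $A=\mathbf 1\{v\ge1\}$.

A *score* is a real function $u$ of $v$. A *bet* is a nonnegative function $w$ of $v$ that is nondecreasing on $\{1,2,\dots\}$. We call $u$ *safe*, and $w$ *$\lambda$-safe*, if for all $f,b\ge0$, respectively,

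$$\mathbb E_{f,b}\big[u(v)-A(f-b)\big]\le0,\qquad \mathbb E_{f,b}\big[w(v)\,e^{-\lambda A(f-b)}\big]\le1. \tag{1}$$

**Theorem 1** (bounds for fresh tests hold for a reused suite)**.** *Under Assumptions 1 and 2, let $\tau$ be a bounded stopping time of $(\mathcal F_t)$.*

*(i) If each $u_t$ is an $\mathcal F_{t-1}$-measurable safe score, and $|u_t(v)|\le C(1+v)$ for a constant $C$, then*
$$\mathbb E\,G_\tau\ \ge\ \mathbb E\sum_{t\le\tau}u_t(v_t).$$

*(ii) If $\lambda\in[0,1]$ and each $w_t$ is an $\mathcal F_{t-1}$-measurable $\lambda$-safe bet, then*
$$\mathbb E\Big[e^{-\lambda G_\tau}\prod_{t\le\tau}w_t(v_t)\Big]\ \le\ 1.$$

With a new suite in every round, both claims follow from (1) by conditioning on the past. With a reused suite, the corresponding conditional inequalities are false. A rejection can reveal that a set contains no suite test. The generator can fix that set as part of an accepted edit and later break it at no risk.

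The proof therefore replaces the gain by a smaller quantity, which gives no credit for tests that a round has shown to be outside the suite. That quantity is hidden, because a rejection does not say why it occurred. We order the tests by the round in which they first passed and generate the suite in this order. The whole history then becomes an increasing function of independent variables, and Harris's inequality applies.

Intuitively, what the generator learns does not help it. A set that it can break at reduced risk is one whose mass it has already added to the true quality.

## 3 The One-Quarter Law

### 3.1 The floor under the true quality

The *record* through round $t$ is $(\xi_0,A_1,\xi_1,\dots,A_t,\xi_t)$, which is what a quality-blind detector observes. Let $p_t$ be the conditional probability that $A_t=1$ given the record through round $t-1$.

On fresh tests, an edit is accepted with probability $p=e^{-b}(1-e^{-f})$. The least gain $f-b$ compatible with a given $p$ is

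$$g(p)=\begin{cases}\log(4p),&0<p\le 1/2,\\[2pt] \log\dfrac1{1-p},&1/2\le p<1.\end{cases} \tag{2}$$

Let $\psi(p)=p\,g(p)$, with $\psi(0)=0$ and $\psi(1)=\infty$. This function is convex, negative on $(0,1/4)$, and positive above $1/4$.

**Theorem 2** (the decisions certify a gain)**.** *Under Assumptions 1 and 2, the following hold for every $\alpha\in(0,1)$.*

*(i) For every bounded stopping time $\tau$ of the record, $\mathbb E\,G_\tau\ge\mathbb E\sum_{t\le\tau}\psi(p_t)$.*

*(ii) Fix $\lambda\in(0,1]$, and let $r_t>0$ be any forecast computed from the record before round $t$. With probability at least $1-\alpha$, for all $t$,*
$$G_t\ \ge\ \sum_{s\le t}\big(A_s\log(4e\,r_s)-r_s\big)-\lambda k_t-\frac{\log(1/\alpha)}{\lambda}.$$

*(iii) Let $\ell_t=\log(2t^3/\alpha)$. With probability at least $1-\alpha$, for all $t$ with $k_t\ge1$,*
$$G_t\ \ge\ k_t\log\frac{4k_t}{t}-2\sqrt{k_t\ell_t}-\ell_t .$$

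Part (ii) is valid however poor the forecasts are. Certifying that $G_t>0$ requires no knowledge of $N$, of $D$, or of the sizes of the edits. For example, fix $r_t=0.4$, $\lambda=0.2$ and $\alpha=0.05$ in advance. Then 90 acceptances in 200 rounds certify $G_{200}>19$.

**Comparison with counting.** A fixed chain of $k$ edits with total gain $G$ is accepted in full with probability at most $4^{-k}e^{G}$. This is Theorem 1(ii) with $\lambda=1$ and $w=4A$, and it is tight when every edit has $f=b=\log2$. A union bound over the positions of the acceptances gives the floor $k\log4-\log\binom tk$. At a fixed rate $k/t$, this grows linearly with $t$ only when the rate exceeds $1/2$. In the example above it is negative.

### 3.2 The floor is attained

We say that the artifacts *carry their history* if each artifact determines the record up to the round that produced it, as a repository with a log does. Appending such a log gives the detector no new information.

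**Theorem 3** (no blind detector can certify more)**.** *Consider any law for a record of $T$ rounds in which the artifacts carry their history and $\varepsilon\le p_t\le1-\varepsilon$. Let $M\ge0$ and $N\ge T(M+2\log(1/\varepsilon))$. Two loops satisfying Assumptions 1 and 2 have exactly this record law, and:*

*(i) in the first, $G_t=\sum_{s\le t}A_s\,g(p_s)$ for all $t\le T$;*

*(ii) in the second, $G_t\ge Mk_t$ for all $t\le T$.*

Together with Theorem 2(i), part (i) identifies the guarantee of every blind stopping time $\tau\le T$:

$$\min_{\text{loops with this record law}}\mathbb E\,G_\tau\ =\ \mathbb E\sum_{t\le\tau}\psi(p_t). \tag{3}$$

Suppose that $p_t=p$ is constant. Above $1/4$, every consistent loop improves in expectation. At $1/4$, some consistent loop has constant quality. Below $1/4$, some consistent loop loses quality at every accepted edit. For $p\le1/2$, the leading term of Theorem 2(iii) cannot be improved.

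Equation (3) also describes the role of the artifacts. Their directions and magnitudes affect the guarantee only by helping to predict the next decision. Part (ii) shows that a low acceptance rate does not prove that progress is small. An upper bound on the gain needs further information, such as a known constant in the Lipschitz assumption of Anonymous (2026), or the suite's score as in Section 4.

### 3.3 When to stop

By (3), a round raises the guarantee exactly when $p_t>1/4$. Algorithm 1 therefore runs Page's cumulative sum against that value.

**Algorithm 1:** QUARTERSTOP, given a budget of $T$ rounds.

1. Set $\Lambda_0=0$ and $\Lambda^*=\frac12\sqrt{T\log T}$.
2. After round $t$, set $\Lambda_t=\max(0,\ \Lambda_{t-1}+\frac14-A_t)$.
3. Stop at the first round $\tau$ with $\Lambda_\tau\ge\Lambda^*$ or $\tau=T$.
4. Deliver $\xi_\tau$ together with the bound of Theorem 2(iii).

**Theorem 4** (the gain and the delay of QUARTERSTOP)**.** *Under Assumptions 1 and 2, let $T\ge9$ and suppose that $p_1\ge\dots\ge p_T$ almost surely. Then*

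$$\mathbb E\,G_\tau\ \ge\ \mathbb E\sum_{t=2}^{T}\psi(p_t)^+-3\Lambda^*-\tfrac14,\qquad \mathbb E\sum_{t\le\tau}\big(\tfrac14-p_t\big)^+\ \le\ \Lambda^*+\tfrac14 .$$

In the setting of Theorem 3, no blind rule can guarantee more than $\mathbb E\sum_{t=1}^T\psi(p_t)^+$, even if it knows the record law. The algorithm thus loses only the first round's term and $O(\sqrt{T\log T})$, from a benchmark that can be of order $T$. The second inequality limits the rounds spent well below the threshold. The reported bound of Theorem 2(iii) is valid whether or not the probabilities decline.

## 4 Scores and Other Gates

A harness may also read the gain $V_t$ on the suite, while hiding it from the generator. Theorem 1 determines how far that number can mislead. Define

$$c=\max_{f>0}\Big\{\frac{f}{e^f-1}+\log(1-e^{-f})\Big\}=0.179\ldots \tag{4}$$

The maximum is attained at the positive root $f^*=1.59\ldots$ of $f=2(1-e^{-f})$, and $e^c<1.2$.

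**Theorem 5** (overfitting is linear in the number of accepted edits)**.** *Suppose that Assumptions 1 and 2 hold.*

*(i) For every bounded stopping time $\tau$ of the record,*
$$\mathbb E[V_\tau-G_\tau]\ \le\ \mathbb E\sum_{t\le\tau}p_t\big(c+\log(1/p_t)\big).$$
*For every record law as in Theorem 3 with $p_t\le3/4$, and all large $N$, some loop attains equality.*

*(ii) With probability at least $1-\alpha$, for all $t$ with $k_t\ge1$, and with $\ell=\log(5t^3V_t^2/\alpha)$,*
$$-2\sqrt{V_t\ell}-\ell\ \le\ V_t-G_t\ \le\ k_t\Big(c+\log\frac t{k_t}\Big)+3\sqrt{V_t\ell}+\ell .$$

Since $V_t$ is at most the size of the suite, the error in quality is $(k/N)\log(1.2\,t/k)$ plus a term of order $\sqrt{\ell/N}+\ell/N$. The counting bounds give order $\sqrt{k\log(et/k)/N}$. With $\sqrt N$ accepted edits, the error is thus $N^{-1/2}$ instead of $N^{-1/4}$, up to logarithms.

The last result shows that both the gate and the feedback matter.

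**Theorem 6** (what changes under other protocols)**.** *Fix $T$ and let $N$ be sufficiently large.*

*(i) Let a gate accept every edit that the regression gate accepts. Then some loop has $G_t=0$ for all $t\le T$, while its decisions dominate independent coins with bias $1/4$.*

*(ii) Let the gate be greedy, accepting when $|\omega\cap F_t|>|\omega\cap B_t|$. For every fixed $\rho<1$, some loop has independent decisions with a common acceptance probability at least $\rho$, and $\mathbb E\,G_T\le-T$.*

*(iii) Let the regression gate also tell the generator whether a suite test was broken. Then some loop has independent decisions with acceptance probability $1/4$, and $\mathbb E\,G_T\le-\frac14(T-4)\log2$.*

The regression gate therefore has the lowest threshold among gates that never discard an edit that fixes a suite test and breaks none. The greedy gate, which is the visible-tests evaluator in the experiments of Anonymous (2026), guarantees no gain at any fixed rate below one. In part (iii), the additional bit would be harmless with fresh suites, so Theorem 1 depends on keeping the reason for a rejection hidden.

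## 5 Conclusion

For a loop behind a regression gate, we have found the exact improvement in true quality that the artifacts and decisions guarantee. It equals the guarantee with fresh tests, and it changes sign at an acceptance rate of one quarter. The results require deterministic tests that the generator cannot read, and a loop that continues from its last accepted artifact. They bound the gain since the start, and do not certify individual edits. We have not evaluated the stopping rule on real agents. Whether reuse is also free for a gate that demands several newly passing tests remains open.

## A Proofs

All spaces are standard Borel and all maps are measurable. The suite is a Poisson process with intensity $\mu$, so its restrictions to disjoint sets are independent, and it misses a set $S$ with probability $e^{-\mu(S)}$.

We use Harris's inequality in the following form. Let $\Psi$ and $Y$ be functions of finitely many independent real random variables. If $\Psi$ is integrable and nondecreasing in each variable, and $Y$ is bounded and nonincreasing in each, then $\mathbb E[\Psi Y]\le\mathbb E\Psi\;\mathbb EY$.

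### A.1 Proof of Theorem 1

Write $P_t=P(\xi_t)$. An accepted round $s$ *clears* the set $B_s$. A rejected round $s$ clears $F_s$ if $\omega\cap B_s=\emptyset$, and clears nothing otherwise. A cleared set contains no suite test. Let $C_t$ be the union of the sets cleared through round $t$, and define

$$H_t=\mu(P_t\setminus C_t)-\mu(P_0),\qquad f_t=\mu(F_t\setminus C_{t-1}),\qquad b_t=\mu(B_t\setminus C_{t-1}).$$

The set cleared in round $t$ is disjoint from $P_t$, so $P_t\setminus C_t=P_t\setminus C_{t-1}$. Hence

$$H_0=0,\qquad H_t\le G_t,\qquad H_t-H_{t-1}=A_t(f_t-b_t). \tag{A.1}$$

In general $H_t$, $f_t$ and $b_t$ are not $\mathcal F_t$-measurable.

**Lemma A.1** (one round after an arbitrary history)**.** *Let $\lambda$ and the bets $w_s$ be as in Theorem 1(ii), and put $Z_t=e^{-\lambda H_t}\prod_{s\le t}w_s(v_s)$. Let the function $\varphi(f,b,v)$ and the number $\beta\ge0$ be $\mathcal F_{t-1}$-measurable. Suppose that for all $f,b\ge0$,*

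$$\varphi(f,b,0)=0,\qquad \mathbb E_{f,b}|\varphi(f,b,v)|<\infty,\qquad \mathbb E_{f,b}\,\varphi(f,b,v)\le\beta .$$

*Then*
$$\mathbb E\big[Z_{t-1}\,\varphi(f_t,b_t,v_t)\mid\mathcal F_{t-1}\big]\ \le\ \beta\;\mathbb E\big[Z_{t-1}\mid\mathcal F_{t-1}\big].$$

*Proof.* Fix the seed and a string of $t-1$ decisions, and let $E$ be the event that this string occurs. This fixes the sets $F_s,B_s$ for $s\le t$, the sets $P_s$ and bets $w_s$ for $s<t$, and $\varphi$ and $\beta$. We must show that

$$\mathbb E[\mathbf 1_E\,Z_{t-1}\,\varphi(f_t,b_t,v_t)]\ \le\ \beta\,\mathbb E[\mathbf 1_E\,Z_{t-1}]. \tag{A.2}$$

*Step 1: divide the tests into layers.* Let $s_1<\dots<s_k$ be the accepted rounds of the string, and let $K=\bigcup_iB_{s_i}$. On $E$, the suite misses $K$ and $K\subseteq C_{t-1}$. We condition on $\omega\cap K=\emptyset$ and delete $K$ from the test space and from all the sets above. The remaining suite is still Poisson. The values $f_t$, $b_t$ and $v_s$ are unchanged, and $H_{t-1}$ changes by a constant. It therefore suffices to prove (A.2) after this deletion.

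The accepted rounds now break nothing, so the pass sets increase. They partition the space into the layers

$$L_0=P_0,\qquad L_i=F_{s_i}\quad(1\le i\le k),\qquad L_{k+1}=P_{t-1}^{\,c}.$$

If a round $s\le t$ comes after exactly $i$ acceptances, then

$$B_s\subseteq L_0\cup\dots\cup L_i,\qquad F_s\subseteq L_{i+1}\cup\dots\cup L_{k+1}. \tag{A.3}$$

Let $\omega_i=\omega\cap L_i$. For any configuration $\omega$, define

$$U_i=L_i\setminus\bigcup\{F_s:\ s<t\text{ is rejected in the string and }\omega\cap B_s=\emptyset\}.$$

By (A.3), $U_0=L_0$, and $U_i$ depends only on $\omega_0,\dots,\omega_{i-1}$. Adding tests to these layers can only enlarge $U_i$.

The rounds marked as rejected are all rejected exactly when $\omega_i\subseteq U_i$ for every $i$. The rounds marked as accepted are all accepted exactly when $\omega_i\ne\emptyset$ for $1\le i\le k$. These two conditions define $E$. On $E$,

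$$H_{t-1}=\sum_{i=1}^k\mu(U_i),\qquad v_{s_i}=|\omega_i|,\qquad f_t=\mu(F_t\cap U_{k+1}),\qquad b_t=\sum_{i=0}^k\mu(B_t\cap U_i).$$

*Step 2: make the history increasing.* Let $\eta$ be a new Poisson process with intensity $\mu$, and let $\eta_i=\eta\cap L_i$. Build a configuration $\tilde\omega$ one layer at a time by setting $\tilde\omega_i=\eta\cap U_i$, where $U_i$ is computed from $\tilde\omega_0,\dots,\tilde\omega_{i-1}$. By induction on $i$, both $U_i$ and $\tilde\omega_i$ increase with $\eta$, and $U_i$ depends only on $\eta_0,\dots,\eta_{i-1}$.

Given the earlier layers of $\omega$, the event $\omega_i\subseteq U_i$ has probability $e^{\mu(U_i)-\mu(L_i)}$. Conditionally on it, $\omega_i$ is Poisson on $U_i$. Applying this to each layer gives, for any function $J$ for which the expectations exist,

$$\mathbb E\Big[J(\omega)\prod_{i=1}^{k+1}\mathbf 1\{\omega_i\subseteq U_i\}\Big]=\mathbb E\Big[J(\tilde\omega)\prod_{i=1}^{k+1}e^{\mu(U_i)-\mu(L_i)}\Big].$$

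From now on, compute $f_t$, $b_t$ and $v_t$ from $\tilde\omega$. Up to a common nonnegative constant, the two sides of (A.2) become $\mathbb E[\Psi\,\varphi(f_t,b_t,v_t)]$ and $\beta\,\mathbb E\Psi$, where

$$\Psi=e^{\mu(U_{k+1})}\prod_{i=1}^k e^{(1-\lambda)\mu(U_i)}\;\mathbf 1\{\tilde\omega_i\ne\emptyset\}\;w_{s_i}(|\tilde\omega_i|).$$

Every factor is nonnegative and increasing in $\eta$, because $\lambda\le1$ and the bets are nondecreasing on the positive integers. Thus $\Psi$ is increasing, and it does not depend on $\eta_{k+1}$. It is also integrable. Indeed, it is at most a constant times the product of the independent variables $\mathbf 1\{\eta_i\ne\emptyset\}\,w_{s_i}(|\eta_i|)$, which have finite means by (1) with $b=0$.

*Step 3: average over the failing tests.* Condition on $\eta_0,\dots,\eta_k$. This determines $\Psi$, $f_t$, $b_t$ and whether $\tilde\omega$ meets $B_t$. If it does, then $v_t=0$. Otherwise $v_t$ is Poisson with mean $f_t$. Since $\varphi(f,b,0)=0$, the mean of $\varphi(f,b,\cdot)$ under the Poisson law with mean $f$ is $e^{b}\,\mathbb E_{f,b}\varphi\le\beta e^{b}$. Therefore

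$$\mathbb E[\Psi\,\varphi(f_t,b_t,v_t)]\ \le\ \beta\,\mathbb E\big[\Psi\,e^{b_t}\mathbf 1\{\tilde\omega\cap B_t=\emptyset\}\big]=\beta\,\mathbb E[\Psi\,Y_0Y_1\cdots Y_k],$$

where $Y_i=e^{\mu(B_t\cap U_i)}\,\mathbf 1\{\eta\cap B_t\cap U_i=\emptyset\}$.

*Step 4: remove the layers in reverse order.* Condition on $\eta_0,\dots,\eta_{i-1}$. This determines $Y_0,\dots,Y_{i-1}$ and $U_i$. The variable $Y_i$ is then a decreasing function of the remaining layers with mean $1$, while $\Psi$ is increasing in them. Both depend only on the independent counts of $\eta$ in the finitely many cells generated by the sets $L_j$, $F_s$ and $B_s$. Harris's inequality gives

$$\mathbb E[\Psi\,Y_0\cdots Y_i]\ \le\ \mathbb E[\Psi\,Y_0\cdots Y_{i-1}].$$

Applying this for $i=k,k-1,\dots,0$ yields $\mathbb E[\Psi\,Y_0\cdots Y_k]\le\mathbb E\Psi$, which proves (A.2). ∎

**Part (ii).** Apply the lemma with

$$\varphi=\mathbf 1\{v\ge1\}\big(w_t(v)e^{-\lambda(f-b)}-w_t(0)\big),\qquad \beta=1-w_t(0).$$

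The hypotheses follow from (1), and taking $f=0$ there shows that $\beta\ge0$. By (A.1), $Z_t=Z_{t-1}\big(w_t(0)+\varphi(f_t,b_t,v_t)\big)$. Hence $\mathbb E[Z_t-Z_{t-1}\mid\mathcal F_{t-1}]\le0$. Multiplying by $\mathbf 1\{\tau\ge t\}$, which is $\mathcal F_{t-1}$-measurable, and summing gives $\mathbb EZ_\tau\le Z_0=1$. The claim follows from $G_\tau\ge H_\tau$.

**Part (i).** Apply the lemma with $\lambda=0$, all bets equal to $1$, and

$$\varphi=\mathbf 1\{v\ge1\}\big(u_t(v)-u_t(0)-(f-b)\big),\qquad \beta=-u_t(0).$$

Again (1) gives the hypotheses. By (A.1), $\mathbb E[H_t-H_{t-1}-u_t(v_t)\mid\mathcal F_{t-1}]\ge0$. Sum up to $\tau$ and use $G_\tau\ge H_\tau$. ∎

### A.2 Proof of Theorem 2

**One round.** Let $a=1-e^{-f}$ and $p=ae^{-b}>0$. For a fixed $p$, the value $a$ ranges over $[p,1)$, and

$$f-b=\log\frac{p}{a(1-a)}\ \ge\ \log(4p). \tag{A.4}$$

The minimum is at $a=\max(p,1/2)$, which gives (2). The minimizing masses are

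$$(f,b)=\Big(\log2,\ \log\frac1{2p}\Big)\ \text{ if }p\le\tfrac12,\qquad (f,b)=\Big(\log\frac1{1-p},\ 0\Big)\ \text{ if }p\ge\tfrac12. \tag{A.5}$$

Both pieces of $\psi$ are convex, and both have derivative $1+\log2$ at $1/2$. So $\psi$ is convex.

**Part (i).** For $r\in(0,1)$, the score $u=\psi(r)+\psi'(r)(A-r)$ is safe, because

$$\mathbb E_{f,b}\,u=\psi(r)+\psi'(r)(p-r)\le\psi(p)\le p(f-b).$$

Apply Theorem 1(i) with $r_t$ equal to $p_t$ clipped to $[\varepsilon,1-\varepsilon]$. This gives

$$\mathbb E\,G_\tau\ge\mathbb E\sum_{t\le\tau}\big(\psi(r_t)+\psi'(r_t)(p_t-r_t)\big).$$

As $\varepsilon$ decreases to zero, each summand increases to $\psi(p_t)$. Monotone convergence finishes the proof.

**Part (ii).** Let $p\in[0,1]$ and $r>0$. The weighted inequality of arithmetic and geometric means, together with $(1-\lambda)e^\lambda\le1$, gives $r^\lambda(e^\lambda p)^{1-\lambda}\le\lambda r+p$. Hence

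$$e^{-\lambda r}\big(e^{\lambda(1-\lambda)}r^\lambda p^{1-\lambda}+1-p\big)\le e^{-\lambda r}(1+\lambda r)\le1. \tag{A.6}$$

By (A.4), $p\,e^{-\lambda(f-b)}\le4^{-\lambda}p^{1-\lambda}$. So (A.6) shows that the bet

$$w(0)=e^{-\lambda r},\qquad w(v)=(4r)^\lambda e^{\lambda(1-\lambda)-\lambda r}\quad(v\ge1)$$

is $\lambda$-safe. It satisfies $\lambda^{-1}\log w=A\log(4er)-r-\lambda A$.

Use this bet with $r=r_t$. The process $e^{-\lambda G_t}\prod_{s\le t}w_s(v_s)$ is adapted to $(\mathcal F_t)$, so the first time that it reaches $1/\alpha$ is a stopping time. Apply Theorem 1(ii) to truncations of this time and use Markov's inequality. The time is finite with probability at most $\alpha$. Taking logarithms gives the claim.

**Part (iii).** For each pair $1\le k\le t$, apply part (ii) with the constant forecast $k/t$, with $\lambda=\min(1,\sqrt{\ell_t/k})$, and with failure probability $\alpha/(2t^3)$. These probabilities sum to $\alpha\pi^2/12<\alpha$. When $k_t=k$, the sum in part (ii) equals $k\log(4k/t)$, and $\lambda k+\ell_t/\lambda\le2\sqrt{k\ell_t}+\ell_t$. ∎

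### A.3 Proof of Theorem 3

Let $D$ be uniform on $[0,1]$. Choose pairwise disjoint intervals $I_1,J_1,\dots,I_T,J_T$ with $\mu(I_t)=M+\log(1/\varepsilon)$ and $\mu(J_t)=\log(1/\varepsilon)$. Draw $\xi_0$ from its prescribed law, and give every initial artifact the pass set $\bigcup_tJ_t$.

In round $t$, draw the proposal from the prescribed conditional law of $\xi_t$ given the record so far and $A_t=1$. Its pass set is the current one, with an initial segment of $I_t$ of mass $f$ added and an initial segment of $J_t$ of mass $b$ removed. Here $(f,b)$ is a function of $p_t$ that satisfies $e^{-b}(1-e^{-f})=p_t$. Since an artifact determines its history, this defines $P$ as a single function of the artifact.

No earlier decision depends on the suite in $I_t\cup J_t$. The round is therefore accepted with conditional probability $p_t$, independently of which proposal was drawn. By induction, the record has the prescribed law.

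For (i), use the masses (A.5), both of which are at most $\log(1/\varepsilon)$. For (ii), take $f=M+\log(1/\varepsilon)$ and $b=\log((1-e^{-f})/p_t)$. Then $0\le b\le\log(1/\varepsilon)$, so $f-b\ge M$. ∎

### A.4 Proof of Theorem 4

By induction, $\Lambda_t$ is the largest sum of $\frac14-A_s$ over a possibly empty block of rounds ending at $t$. Also $\Lambda_\tau\le\Lambda^*+\frac14$. Since the $p_t$ decline, the rounds $t\le\tau$ with $p_t<1/4$ form such a block. Hence

$$\mathbb E\sum_{t\le\tau}\big(\tfrac14-p_t\big)^+=\mathbb E\sum_{t\le\tau}\big(\tfrac14-A_t\big)\mathbf 1\{p_t<\tfrac14\}\le\Lambda^*+\tfrac14,$$

which is the second claim.

The tangent to $\psi$ at $1/4$ gives $\psi(p)\ge p-\frac14$, so $\psi(p)\ge\psi(p)^+-(\frac14-p)^+$. By Theorem 2(i),

$$\mathbb E\,G_\tau\ \ge\ \mathbb E\sum_{t\le\tau}\psi(p_t)^+-\Lambda^*-\tfrac14 .$$

It remains to show that $\mathbb E\sum_{\tau<t\le T}\psi(p_t)^+\le2\Lambda^*+\mathbb E\,\psi(p_1)^+$. These terms are finite because $p_1\le1-e^{-N}$. Put $\delta=\Lambda^*/T$, which is at most $1/4$ for $T\ge9$.

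If $p_\tau<\frac14+\delta$, the sum is at most $T\psi(\frac14+\delta)\le2\delta T=2\Lambda^*$.

If $p_\tau\ge\frac14+\delta$ and $\tau<T$, then some block of rounds, all with $p_s\ge\frac14+\delta$, has $\sum(\frac14-A_s)\ge\Lambda^*$. Hoeffding's lemma (Hoeffding, 1963) states that a Bernoulli variable $A$ with mean $p$ satisfies $\mathbb Ee^{\theta(p-A)}\le e^{\theta^2/8}$. So for each starting round $j$,

$$\exp\Big(8\delta\sum_{s=j}^{t}\big(\tfrac14-A_s\big)\mathbf 1\{p_s\ge\tfrac14+\delta\}\Big)$$

is a supermartingale in $t$. By Ville's inequality, a nonnegative supermartingale started at $1$ ever reaches $x$ with probability at most $1/x$. Given $\xi_0$, this case thus has probability at most $Te^{-8\delta\Lambda^*}=1/T$. The sum is always at most $T\psi(p_1)^+$, so this case contributes at most $\mathbb E\,\psi(p_1)^+$. ∎

### A.5 Proof of Theorem 5

Keep the notation $a=1-e^{-f}$ and $p=ae^{-b}$.

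**Part (i).** Since $\mathbb E_{f,b}\,v=e^{-b}f$ and $b=\log(a/p)$, definition (4) gives

$$\mathbb E_{f,b}[v-A(f-b)]=p\Big(\frac f{e^f-1}+\log a+\log\frac1p\Big)\le p\Big(c+\log\frac1p\Big). \tag{A.7}$$

For $r>0$ we have $p\log(r/p)+p-r\le0$. Hence the score $u=v-A(c+\log(1/r)-1)-r$ is safe. Apply Theorem 1(i) with $r_t=\max(p_t,\varepsilon)$ and let $\varepsilon\to0$.

For equality, use the construction of A.3 with $f=f^*$ and $b=\log((1-e^{-f^*})/p_t)$, on long enough intervals. Here $b\ge0$ because $1-e^{-f^*}>3/4$. Every round is fresh and attains (A.7).

**Part (ii), upper bound.** The function $\lambda\mapsto\log(1-e^{-(1+\lambda)f})$ is concave. Its tangent at $0$, together with (4), gives

$$\log(1-e^{-(1+\lambda)f})\le\log a+\frac{\lambda f}{e^f-1}\le(1-\lambda)\log a+\lambda c .$$

Therefore, for $\lambda\in(0,1]$,

$$\mathbb E_{f,b}\big[A(1+\lambda)^ve^{-\lambda(f-b)}\big]=e^{-(1-\lambda)b}\big(1-e^{-(1+\lambda)f}\big)\le e^{\lambda c}p^{1-\lambda}.$$

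By (A.6), the bet

$$w(0)=e^{-\lambda r},\qquad w(v)=(e^{-c}r)^\lambda e^{\lambda(1-\lambda)-\lambda r}(1+\lambda)^v\quad(v\ge1)$$

is $\lambda$-safe.

Fix integers $t\ge k\ge1$ and $n\ge k$. Put $\ell=\log(5t^3n^2/\alpha)$, $r=k/t$ and $\lambda=\min(1,\sqrt{\ell/n})$. Apply Theorem 1(ii) at time $t$ and use Markov's inequality. Outside an event of probability $e^{-\ell}$, if $k_t=k$ and $V_t=n$, then

$$G_t\ \ge\ n\,\frac{\log(1+\lambda)}\lambda-k\Big(c+\log\frac tk\Big)-\lambda k-\frac\ell\lambda .$$

Now use $\log(1+\lambda)\ge\lambda-\lambda^2/2$, $k\le n$, and $\frac32\lambda n+\ell/\lambda\le3\sqrt{n\ell}+\ell$. The failure probabilities sum to at most $\alpha(\pi^2/6)^2/5<0.55\,\alpha$.

**Part (ii), lower bound.** Fix the seed and reveal the suite in stages. First reveal it on $P_0$. In round $t$, reveal it on $F_t$ if $\omega\cap B_t=\emptyset$.

By induction, the region revealed before round $t$ contains $P_{t-1}$, and every revealed suite test is currently passed. So the region to be revealed next is determined by what is already known, and it contains exactly $v_t$ new suite tests. Conditionally, this number is Poisson with mean equal to the newly revealed mass.

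Let $m_t$ be the mass revealed outside $P_0$ through round $t$. Then $G_t\le m_t$, and $e^{\lambda m_t}(1-\lambda)^{V_t}$ is a martingale for every $\lambda\in(0,1)$.

For each $n\ge1$, put $\ell'=\log(5n^2/\alpha)$ and $\lambda=\sqrt{\ell'}/(\sqrt n+\sqrt{\ell'})$. We use Ville's inequality and $-\log(1-\lambda)\le\lambda/(1-\lambda)$. Outside an event of probability $e^{-\ell'}$, every $t$ with $V_t=n$ satisfies

$$G_t\le\frac n{1-\lambda}+\frac{\ell'}\lambda=n+2\sqrt{n\ell'}+\ell'.$$

Here $\ell'\le\ell$, and these failure probabilities sum to $\alpha\pi^2/30<0.33\,\alpha$. Both bounds therefore hold with probability at least $1-\alpha$. ∎

### A.6 Proof of Theorem 6

Take $D$ uniform on $[0,1]$ and identify an artifact with its pass set. As in A.3, each round has its own disjoint intervals to fix and to break, with masses $f$ and $b$.

**Part (i).** Take $f=b=\log2$ in every round. No edit changes the quality. The events that the regression gate would accept are independent and have probability $1/4$, and the given gate accepts on each of them.

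**Part (ii).** Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)^2\ge\rho$. Independently in each round, take $(f,b)=(\log(1/\varepsilon),0)$ with probability $1-\varepsilon$, and $(f,b)=(d,\ d+\sqrt d)$ otherwise. The decisions are independent, with a common acceptance probability at least $(1-\varepsilon)^2$.

By the central limit theorem, as $d\to\infty$ an edit of the second kind is accepted with probability tending to $\mathbb P(\mathcal N(0,2)>1)>1/5$. For large $d$, the expected gain per round is thus at most $\log(1/\varepsilon)-\varepsilon\sqrt d/5\le-1$.

**Part (iii).** Take new intervals with $f=b=\log2$ in every round. When a round is rejected although it broke no suite test, store the new interval that it would have broken. Every later proposal also breaks all stored intervals that are still passed. These contain no suite tests, so the decisions remain independent with acceptance probability $1/4$.

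Round $t$ stores an interval with probability $1/4$. That interval lowers the gain by $\log2$ as soon as a later round is accepted. Hence

$$\mathbb E\,G_T=-\frac{\log2}4\sum_{t=1}^T\Big(1-(3/4)^{T-t}\Big)\le-\frac{\log2}4\,(T-4).\qquad∎$$
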